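# The Limits of One-Layer Softmax Attention: Exact Optimal Risk for In-Context Linear Regression with Anisotropic Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Pan, Chen and Yang (2025) conjecture that a two-head softmax attention layer, trained on in-context linear regression with covariates $\mathcal N(0,\Sigma)$, implements one optimally preconditioned step of gradient descent (GD). We determine how much better any such layer can be. We assume a Gaussian prior, positive label noise, a bounded spectrum, and dimension $d$ proportional to the context length. In this regime we compute the asymptotically least risk over all head counts and all weights. It is given by a Riccati flow on the spectrum of $\Sigma$.

Near-minimizers of the risk with $2\le H=o(d)$ heads converge to the conjectured predictor. Polynomially many heads beat it by an amount of the order of the variance of the eigenvalues of $\Sigma$. Hence GD is asymptotically optimal exactly when this variance vanishes. We also find the optimal risk when the heads have a query bias, and show that both optima stay bounded away from the Bayes risk. These results concern risk minimization, not training dynamics.

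> **TL;DR.** For noisy Gaussian data with bounded spectrum and $d\asymp L$:
>
> - **Few heads.** With $o(d)$ heads, no weights asymptotically beat preconditioned GD.
> - **Many heads.** Without biases, the best gain over GD has the order of the spectral variance, and we compute it exactly.
> - **Activations.** No smooth activation of polynomial growth does asymptotically better than softmax with polynomially many heads.
> - **Bayes risk.** No number of heads reaches it, even with a query bias.

## 1 Introduction

Linear regression is the standard test problem for in-context learning (ICL) by transformers [Garg et al., 2022]. For one head of linear attention, the best predictor is a preconditioned gradient step [Ahn et al., 2023; Mahankali et al., 2023; Zhang et al., 2024]. Softmax attention is harder to analyze. Its normalization couples the examples, and many heads can combine these couplings through large cancelling weights.

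He et al. [2025] observe that trained multi-head softmax layers also implement a gradient step. For isotropic covariates, they prove optimality for an approximate loss, among heads with scalar key-query matrices of a common magnitude (their §4.3). For anisotropic covariates, they conjecture the form of the learned preconditioner (their §5.3). Their work leaves three questions open:

- (a) Is the conjectured predictor optimal for the true risk when the weights are unrestricted?
- (b) Can more heads improve on it, and how does this depend on $\Sigma$?
- (c) What is the least risk that one layer can attain?

### 1.1 Our Contributions

We work with Gaussian data and positive label noise.

- (a) We give finite-sample bounds on the gain of a layer over preconditioned GD. For bounded spectrum and fixed noise level, the gain is $O(H/d)$. For isotropic covariates and bias-free heads, it is $O(1/(L+d))$ for every $H$ (Theorem 3.1).
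- (b) For $d\asymp L$ and bounded spectrum, we find the exact asymptotic optimum over all head counts, with and without query biases (Theorem 3.2). For the covariance family used by He et al., it improves on GD by a constant.
- (c) To attain the optimum, we show that polynomially many softmax heads can emulate certain heads with polynomial activations (Proposition 4.1).

### 1.2 Related Work

**In-Context Linear Regression.** Von Oswald et al. [2023] relate attention to GD and note that a second softmax head cancels the constant term of the first. Cui et al. [2024] compare one and two heads as the context length grows. Chen et al. [2024] study isotropic covariates with $d\asymp L$. They prove optimality results for one head, and for several heads with equiangular weights.

In the long-context limit, a fixed softmax head acts as a covariance readout [Xu and Fang, 2026]. Barnfield et al. [2026] use such a limit to rule out Bayes optimality of a fixed layer when the covariance varies between prompts.

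**Comparison with Related Work.** The closest works are He et al. [2025] and Chen et al. [2024]. Our lower bounds impose no structure on the weights and allow their size and number to grow arbitrarily fast. To our knowledge, earlier work neither determines the anisotropic optimum nor shows that it differs from GD.

Several of our tools are classical. Both papers above apply Stein's lemma to softmax. Functions of linear projections are known to obey linear constraints [John, 1938; Lin and Pinkus, 1993]. Averaging over random directions to suppress high-degree terms is standard for random features [Ghorbani et al., 2021], and sampling a finite network from an average is Maurey's argument [Barron, 1993]. For Wick products and Gaussian hypercontractivity, see Janson [1997].

**Notation.** We write $a\cdot b$ and $|a|$ for the Euclidean product and norm. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the operator norm. For random variables, $\|\cdot\|$ is the $L^2$ norm. Juxtaposed vectors are multiplied entrywise. The falling factorial is $(a)_k$, and $\bar w$ is the vector $w$ with its mean subtracted.

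## 2 Preliminaries

**Data Distribution.** Let $x_1,\dots,x_L,x_q\sim\mathcal N(0,\Sigma)$, $\beta\sim\mathcal N(0,I_d/d)$ and $e\sim\mathcal N(0,I_L)$ be independent, with $\Sigma\succ0$. Let $X$ have rows $x_\ell^\top$, and put
$$y=X\beta+\sigma e,\qquad Z=[X,y]\in\mathbb R^{L\times(d+1)},\qquad\sigma>0.$$
The risk of a predictor $F(Z,x_q)$ is $\mathcal E(F)=\sigma^2+\mathbb E(F-\beta\cdot x_q)^2$.

By rescaling, we take $\operatorname{tr}\Sigma=d$. Let $\lambda\in\mathbb R^d$ list the eigenvalues of $\Sigma$, and set
$$s=1+\sigma^2,\qquad \operatorname{Var}(\lambda)=\frac1d\sum_i(\lambda_i-1)^2 .$$

**One-Layer Attention.** A *generalized layer* with $H$ heads is a predictor
$$F=\sum_{h=1}^H (Zu_h)\cdot\varphi_h\big(Z(W_hx_q+c_h)\big). \tag{1}$$
Here $u_h,c_h\in\mathbb R^{d+1}$ and $W_h\in\mathbb R^{(d+1)\times d}$ are arbitrary. Each $\varphi_h:\mathbb R^L\to\mathbb R^L$ is smooth, and it and all its derivatives grow at most polynomially.

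The layer is *bias-free* if all $c_h=0$. It is a *softmax layer* if all $\varphi_h=\mathtt{smax}$. Bias-free softmax layers are exactly the model of He et al., in which the query does not attend to itself. In their terms, $u_h^\top$ is the last row of the output-value matrix, and $W_h$ consists of the first $d$ columns of the key-query matrix.

**Preconditioned GD.** The predictor with the conjectured preconditioner is
$$\hat y^{\sf gd}=\frac1L\,y^\top X\widetilde\Sigma^{-1}x_q,\qquad \widetilde\Sigma=\frac{L+1}{L}\Sigma+\frac{sd}{L}I_d .$$
Its risk is
$$\mathcal E_{\sf gd}=s-\frac Ld\sum_i\frac{\lambda_i^2}{(L+1)\lambda_i+sd}. \tag{2}$$

Let the columns of $U\in\mathbb R^{L\times(L-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. Then $(U^\top X,U^\top y)$ is a prompt of length $L-1$ from the same model. Moreover,
$$\lim_{\eta\to0}\frac L{2\eta}\,y\cdot\big(\mathtt{smax}(\eta w)-\mathtt{smax}(-\eta w)\big)=(U^\top y)\cdot(U^\top w).$$
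So for $L\ge2$, two softmax heads approach the risk (2) for $L-1$ examples, which is at most $\mathcal E_{\sf gd}+1/L$. This is the debiased GD of He et al.

## 3 Statistical Limits of Multi-Head Attention

### 3.1 Finite-Sample Optimality of Preconditioned GD

**Theorem 3.1.** *Let $d,L\ge1$ and $\sigma>0$, and let $F$ be a generalized layer with $H$ heads.*

*(i)* **(Few Heads)** *Put $\delta_H=(4H+2)\|\Sigma\|^2/(\sigma^2d)$. Then $\mathcal E(F)\ge\mathcal E_{\sf gd}-\delta_H$. If also $\mathcal E(F)\le\mathcal E_{\sf gd}+\varepsilon$, then*
$$\|F-\hat y^{\sf gd}\|\le\sqrt{\delta_H}+\sqrt{\delta_H+\varepsilon}.$$

*(ii)* **(Nearly Isotropic Covariates)** *If $F$ is bias-free, then*
$$\mathcal E(F)\ge\mathcal E_{\sf gd}-\frac{2\operatorname{Var}(\lambda)}{\sigma^2}-\frac1{2d}-\frac1L .$$

*(iii)* **(Isotropic Covariates)** *If $F$ is bias-free and $\Sigma=I_d$, then*
$$\mathcal E(F)\ge\mathcal E_{\sf gd}-\frac{2(L+d+2)}{(L+1+sd)^2}.$$

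The proof is in Appendix B.

Suppose that $d,L\to\infty$ with $\sigma$ fixed, $\|\Sigma\|$ bounded and $2\le H=o(d)$. Part (i) and the two-head construction show that every sequence of near-minimizers converges to $\hat y^{\sf gd}$ in $L^2$. This confirms the conjectured predictor for risk minimizers.

Part (iii) extends the isotropic optimality result of He et al. to the true risk, all weights and all head counts, up to the stated error. Their experiments use $d=5$, $L=40$ and $\sigma^2=0.1$. There GD has risk $0.240$, no bias-free layer has risk below $0.196$, and least squares has risk $0.115$.

### 3.2 Exact Optimal Risk

**Assumption A.** The noise level $\sigma>0$ is fixed, $d\to\infty$, and $\|\Sigma\|$, $d/L$ and $L/d$ are at most a constant $C_0$.

On $\mathbb R^d$, define
$$\langle a,b\rangle=\frac L{d^2}\,a\cdot b,\qquad A=\operatorname{diag}\Big(s+\frac Ld\lambda_i\Big),\qquad \Pi_0=I-\frac1d\mathbf 1\mathbf 1^\top .$$
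For $\Pi\in\{\Pi_0,I\}$, let $b_\tau\in\mathbb R^d$ solve the Riccati equation
$$\dot b_\tau=2\Pi(\lambda-Ab_\tau)+2m_\tau b_\tau,\qquad m_\tau=\langle\lambda,b_\tau\rangle,\qquad b_0=0, \tag{3}$$
and put
$$V_\Pi=\int_0^\infty\langle\lambda,e^{-\tau A}\lambda\rangle\,\exp\Big(\int_0^\tau m_t\,dt\Big)\,d\tau . \tag{4}$$
Lemma C.1 shows that these are well defined.

**Theorem 3.2.** *Under Assumption A, the following hold. In (i) and (ii), take $\Pi=\Pi_0$ for bias-free layers and $\Pi=I$ when biases are allowed.*

*(i)* **(Lower Bound)** *Every generalized layer satisfies $\mathcal E(F)\ge s-V_\Pi-o(1)$, uniformly over head counts, weights and activations.*

*(ii)* **(Attainment)** *For every $\varepsilon>0$ there is $B=B(\varepsilon,\sigma,C_0)$ such that, for all large $d$, some softmax layer with at most $d^B$ heads has risk at most $s-V_\Pi+\varepsilon$.*

*(iii)* **(Gain over GD)** *The infimum $\mathcal E_*$ of the risk over bias-free softmax layers satisfies*
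$$\frac{2(L/d)^2}{3\|A\|^3}\operatorname{Var}(\lambda)-o(1)\le\mathcal E_{\sf gd}-\mathcal E_*\le\frac2{\sigma^2}\operatorname{Var}(\lambda)+o(1).$$

*(iv)* **(Bayes Risk)** *There is $c=c(\sigma,C_0)>0$ such that, for all large $d$, the risk of every generalized layer exceeds the Bayes risk by at least $c$.*

The proof is in Appendix C.

He et al. use the covariance $\Sigma_{ij}=2^{-|i-j|}$, for which $\|\Sigma\|\le3$ and $\operatorname{Var}(\lambda)\to2/3$. On this family, their architecture can beat preconditioned GD by a constant. By Theorem 3.1(i), doing so takes $\Omega(d)$ heads.

A query bias helps even when $\Sigma=I$. In that case $A$ is a scalar, and (3) with $\Pi=I$ reduces to $\dot m=2(L/d-Am+m^2)$. For $L=2d$ and $\sigma^2=0.1$, the limiting risks are as follows.

| Best bias-free layer (GD) | Best layer with biases | Bayes |
|---|---|---|
| 0.455 | 0.316 | 0.184 |

## 4 Mechanistic Interpretation

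This section explains the proof. The complete arguments are in the appendices.

**Ridge Structure.** For a fixed query and after averaging over rotations of the examples, a head is a derivative of a function of a single projection $Z\theta$. Its correlations with the labels are then encoded by polynomials in one vector $v\in\mathbb R^d$. Minimizing the risk becomes a linear equation for such a polynomial. The flow (3) solves this equation by superposing powers of the quadratic forms $\sum_i b_iv_i^2$.

**Scale Symmetry.** A bias-free layer satisfies $F(cZ,x_q)=cF(Z,cx_q)$. The norm of $X$ has relative fluctuations of order $1/d$, whereas that of $x_q$ has relative fluctuations of order $1/\sqrt d$. A layer that responds to the first is therefore overwhelmed by the second.

This excludes the quadratic form $|v|^2$ and produces the projection $\Pi_0$. For isotropic data, $|v|^2$ is the only useful form. For anisotropic data, the traceless part of $\Sigma$ remains available.

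**Emulating Polynomial Heads.** The optimal predictor uses the activations $\phi_n(w)=|\bar w|^{n-1}\bar w$ for odd $n$. The softmax denominator can generate them.

**Proposition 4.1.** *Suppose that the covariates and the query are standard Gaussian, $d\asymp L$, and the labels have bounded moments of every order. Fix an odd $n$ and $B>0$. Let $\theta=Wx_q+c\in\mathbb R^d$ with $\|W\|,|c|=O(1)$. Then $y\cdot\phi_n(X\theta)$ is within $O(L^{-B})$ in $L^2$ of a softmax layer with $L^{O_{n,B}(1)}$ heads. This layer is bias-free if $c=0$.*

The proof is in Appendix D.

## 5 Conclusion

Under Assumption A, preconditioned GD is asymptotically optimal for bias-free softmax attention when there are $o(d)$ heads or the spectral variance vanishes. With unrestricted head counts, (4) gives the exact limit of improvement. Our construction uses many heads and large cancelling weights. It remains open whether $O(d)$ heads suffice for a constant gain, and whether gradient training finds one.

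## References

- K. Ahn, X. Cheng, H. Daneshmand, S. Sra (2023). Transformers learn to implement preconditioned gradient descent for in-context learning. *NeurIPS*.
- N. Barnfield, S. Sen, P. Sur (2026). Multi-layer cross-attention is provably optimal for multi-modal in-context learning. arXiv:2602.04872.
- A. Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*.
- S. Chen, H. Sheen, T. Wang, Z. Yang (2024). Training dynamics of multi-head softmax attention for in-context learning. arXiv:2402.19442.
- Y. Cui, J. Ren, P. He, J. Tang, Y. Xing (2024). Superiority of multi-head attention in in-context linear regression. arXiv:2401.17426.
- E. Dobriban, S. Wager (2018). High-dimensional asymptotics of prediction: ridge regression and classification. *Ann. Statist.*
- S. Garg, D. Tsipras, P. Liang, G. Valiant (2022). What can transformers learn in-context? *NeurIPS*.
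- B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.*
- J. He, X. Pan, S. Chen, Z. Yang (2025). In-context linear regression demystified. arXiv:2503.12734.
- S. Janson (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- F. John (1938). The ultrahyperbolic differential equation with four independent variables. *Duke Math. J.*
- V. Lin, A. Pinkus (1993). Fundamentality of ridge functions. *J. Approx. Theory*.
- A. Mahankali, T. Hashimoto, T. Ma (2023). One step of gradient descent is provably the optimal in-context learner with one layer of linear self-attention. arXiv:2307.03576.
- J. von Oswald et al. (2023). Transformers learn in-context by gradient descent. *ICML*.
- H. Xu, G. Fang (2026). Self-attention as a covariance readout. arXiv:2605.10466.
- R. Zhang, S. Frei, P. Bartlett (2024). Trained transformers learn linear models in-context. *JMLR*.

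## Appendix A. Identities Satisfied by Every Layer

**Whitening.** The classes (1) are invariant under invertible linear changes of the covariates. We may therefore assume that $X$ and the query, now written $q$, are standard Gaussian, and that $\beta\sim\mathcal N(0,\Lambda)$ with $\Lambda=\operatorname{diag}(\lambda)/d$.

**Wick Polynomials.** For a homogeneous polynomial $R$ in $(X,e)$, write ${:}R{:}=\exp(-\Delta/2)R$ for its top Hermite component, treating $\beta$ and $q$ as constants. Then
$$\mathbb E_{X,e}[f\,{:}R{:}]=\mathbb E_{X,e}[R(\partial)f]. \tag{5}$$

For $n=2k+1$ and $\omega\in\mathbb R^d$, let $h_n(\omega)={:}|X\omega|^{2k}X\omega{:}\in\mathbb R^L$. This is a homogeneous polynomial of degree $n$ in $\omega$. For a homogeneous polynomial $P(v)$ of degree $n$, define
$$h[P]=\frac1{n!}P(\partial_\omega)h_n,\qquad \mathsf C[P]=e\cdot h[P],\qquad \mathsf G[P]=y\cdot h[P].$$
Thus $h[(\omega\cdot v)^n]=h_n(\omega)$, and such powers span the homogeneous polynomials of degree $n$. Extend the definitions additively to odd polynomials. Unless stated otherwise, our odd polynomials have coefficients that are linear in $q$.

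Put $(P,Q)=\mathbb E\,\mathsf C[P]\mathsf C[Q]$ and $\|P\|^2=(P,P)$. Different degrees are orthogonal. In degree $n=2k+1$,
$$\mathbb E_{X,e}\,\mathsf C[P]\mathsf C[Q]=\kappa_k\,P(\partial)Q,\qquad \kappa_k=\prod_{j=0}^k\frac{L+2j}{2j+1}. \tag{6}$$
Indeed, for $P=(\omega\cdot v)^n$ and $Q=(\omega'\cdot v)^n$, (5) makes the left side equal to
$$(\omega\cdot\omega')^n\,\Delta^k\operatorname{div}(|w|^{2k}w)=(\omega\cdot\omega')^n\,n!\,\kappa_k .$$

Finally, let $D_\Lambda=\sum_i\Lambda_{ii}v_i\partial_i$ and $\Delta_\Lambda=\sum_i\Lambda_{ii}\partial_i^2$. On degree $n$, define
$$\mathcal JP=sP+(v^\top\Lambda v)P+D_\Lambda P+\frac{L+n-1}{n}\,(D_\Lambda+\Delta_\Lambda)P. \tag{7}$$
For a predictor $F$, let $\Phi_F(P)=\sigma^{-1}\mathbb E[F\,\mathsf C[P]]$. Note that $|\Phi_F(P)|\le\|F\|\|P\|/\sigma$.

**Lemma A.1.** *For every generalized layer $F$, every odd $P$ and every vector $a$ that is linear in $q$,*
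$$\mathbb E[F\,\beta\cdot a]=\Phi_F(v\cdot\Lambda a),\qquad \mathbb E[F\,\mathsf G[P]]=\Phi_F(\mathcal JP). \tag{8}$$
*These identities also hold for $F=\mathsf G[Q]$, and then $\Phi_F(P)=(Q,P)$.*

*If $F$ is a bias-free layer, $P$ is homogeneous of degree $n$, and $\chi=(|e|^2-L)-(|q|^2-d)$, then also*
$$\Phi_F(|v|^2\,v\cdot\Lambda a)=-\mathbb E\big[F\,(\beta\cdot a)(\chi+2)\big], \tag{9}$$
$$\sigma\,\Phi_F(|v|^2P)=-\mathbb E\big[F\,\mathsf C[P]\,(\chi+n-1)\big]. \tag{10}$$

*Proof.* **Step 1: Reduce to Ridge Functions.** We first prove (8) together with
$$\begin{aligned}\mathbb E\big[F(\beta\cdot a)(|X|^2-Ld)\big]&=\Phi_F\big((2+|v|^2)\,v\cdot\Lambda a\big),\\ \mathbb E\big[F\,{:}|X|^2\mathsf C[P]{:}\big]&=\sigma\Phi_F(|v|^2P),\end{aligned} \tag{11}$$
where the colons again take the top Hermite component. We work conditionally on $q$, for a single head $(Zu)\cdot\varphi(Z\theta)$.

For $O\in O(L)$, the map $(X,e)\mapsto(OX,Oe)$ preserves the law and all the test variables. We may therefore replace $\varphi$ by $\mathbb E_O\,O^\top\varphi(O\,\cdot)$. This vector field is radial, so it equals $\nabla f$ for a smooth $f$ with polynomially growing derivatives. The head becomes $\partial_\eta f(Z(\theta+\eta u))|_{\eta=0}$. Hence it suffices to treat $F=f(Z\theta)$.

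**Step 2: Integrate by Parts.** Write $\theta=(\theta_x,t)$ and $v=\theta_x+t\beta$, so that $Z\theta=Xv+\sigma te$. Put $f_j(v)=\mathbb E_{X,e}(\Delta^jf)(Xv+\sigma te)$. Stein's lemma gives
$$\nabla f_j=vf_{j+1},\qquad \mathbb E[\beta\,g(v)]=t\Lambda\,\mathbb E\nabla g(v).$$
On $F$, the derivative in $X_{\ell i}$ acts as $v_i\partial_\ell$, and the derivative in $e_\ell$ acts as $\sigma t\partial_\ell$. By (5),
$$\Phi_F(P)=t\,\mathbb E[P(v)f_{k+1}(v)]\qquad\text{when }\deg P=2k+1.$$

Applying Stein's lemma to $\mathbb E[(\beta\cdot a)f_0]$ and $\mathbb E[(\beta\cdot a)|v|^2f_1]$ gives the first identities in (8) and (11). The second identity in (11) follows directly from (5).

For $P=(\omega\cdot v)^n$, the Wick product rule gives
$$X\beta\cdot h_n(\omega)={:}(X\beta\cdot X\omega)|X\omega|^{2k}{:}+(L+2k)(\beta\cdot\omega)\,{:}|X\omega|^{2k}{:}\,.$$
Therefore
$$\mathbb E[F\mathsf G[P]]=\sigma^2\Phi_F(P)+\mathbb E[(\beta\cdot v)Pf_{k+1}]+\frac{L+2k}{n}\,\mathbb E[(\beta\cdot\nabla P)f_k].$$
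By Stein's lemma and $\operatorname{tr}\Lambda=1$, the last two expectations equal $\Phi_F(P+D_\Lambda P+(v^\top\Lambda v)P)$ and $\Phi_F(\Delta_\Lambda P+D_\Lambda P)$. This proves (8).

For fixed $q$, the predictor $\mathsf G[Q]$ is a combination of heads with polynomial activations, so the same proof applies. Averaging over $e$ gives $\Phi_{\mathsf G[Q]}(P)=(Q,P)$.

**Step 3: Use the Scale Symmetry.** Write $D_z=z\cdot\nabla_z$. Differentiating $F(cZ,q)=cF(Z,cq)$ at $c=1$, with $\beta$ fixed, gives
$$(D_X+D_e-D_q-1)F=0.$$
The Gaussian adjoint of $D_z$ is $D_z^*=|z|^2-\dim z-D_z$. Testing against $\beta\cdot a$ yields
$$\mathbb E\big[F(\beta\cdot a)(|X|^2-Ld+\chi)\big]=0,$$
which with (8) and (11) gives (9).

The variable $T=\mathsf C[P]$ is linear in $e$, linear in $q$, and of Hermite degree $n$ in $X$. Since $D_X$ is the number operator plus the Laplacian, $D_X^*T=nT+{:}|X|^2T{:}$. Testing against $T$ and using (11) gives (10). ∎

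## Appendix B. Proof of Theorem 3.1

**Step 1: A Risk Identity.** Let $\Gamma=\Lambda((L+1)\Lambda+sI)^{-1}$ and $a=\Gamma q$. Then $\hat y^{\sf gd}=\mathsf G[v\cdot a]$, and (7) gives
$$\mathcal J(v\cdot a)=v\cdot\Lambda q+(v^\top\Lambda v)(v\cdot a).$$
By (8),
$$\mathbb E[F\beta\cdot q]=\mathbb E[F\hat y^{\sf gd}]-\Phi_F\big((v^\top\Lambda v)(v\cdot a)\big). \tag{12}$$
Taking $F=\hat y^{\sf gd}$ shows that $\mathcal E_{\sf gd}=s-\|\hat y^{\sf gd}\|^2=s-L\operatorname{tr}(\Lambda\Gamma)$, which is (2).

Suppose that the $\Phi_F$ term in (12) equals $\mathbb E[FR]$ for some $R$ orthogonal to $\hat y^{\sf gd}$. Completing the square gives
$$\mathcal E(F)=\mathcal E_{\sf gd}-\|R\|^2+\|F-\hat y^{\sf gd}+R\|^2. \tag{13}$$

We will use $\mathbb E|a|^2\le d/(L+1)^2$. For symmetric $S$, (6) also gives
$$\mathbb E_{X,e}\,\mathsf C[(v^\top Sv)(v\cdot a)]^2=\kappa_1\big(2|S|^2|a|^2+4|Sa|^2\big)\le2L(L+2)|S|^2|a|^2. \tag{14}$$

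**Step 2: Few Heads.** Given $(\beta,q)$, let $E$ be the orthogonal projection onto the span of $\beta$ and the covariate parts of all $u_h$ and $W_hq+c_h$. Its rank is at most $2H+1$, and $F$ depends on $(X,e)$ only through $(XE,e)$.

Conditional expectation given $XE$ sends $h_n(\omega)$ to $h_n(E\omega)$. We may thus take
$$R=\sigma^{-1}\mathsf C[(v^\top E\Lambda Ev)(v\cdot Ea)].$$
Given $(\beta,q)$, this has Hermite degree three in $X$, so it is orthogonal to $\hat y^{\sf gd}$. Since $|E\Lambda E|^2\le(2H+1)\|\Sigma\|^2/d^2$, (14) gives $\|R\|^2\le\delta_H$. Both claims of (i) follow from (13).

**Step 3: Bias-Free Layers.** Split $\Lambda=(\Lambda-I/d)+I/d$ and apply (9). This gives $R=R_1+R_2$, where
$$R_1=\sigma^{-1}\mathsf C\big[(v^\top(\Lambda-I/d)v)(v\cdot a)\big],\qquad R_2=-d^{-1}(\beta\cdot\Lambda^{-1}a)(\chi+2).$$
Since $\chi+2=(|e|^2-L)-(|q|^2-d-2)$, the variable $R_2$ is a sum of a term of Hermite degree two in $e$ and a term of Hermite degree three in $q$. Hence $R_1$, $R_2$ and $\hat y^{\sf gd}$ are pairwise orthogonal.

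By (14), $\|R_1\|^2\le2\operatorname{Var}(\lambda)/\sigma^2$. Chi-square moments give
$$\|R_2\|^2=\frac{2(L+d+2)}{d^2}\sum_i\frac{\Lambda_{ii}}{((L+1)\Lambda_{ii}+s)^2}.$$
Each summand is at most $1/(4(L+1))$, so $\|R_2\|^2\le1/(2d)+1/L$. This proves (ii).

If $\Sigma=I$, then $R_1=0$ and $\|R_2\|^2=2(L+d+2)/(L+1+sd)^2$. This proves (iii). ∎

## Appendix C. Proof of Theorem 3.2

Write $|a|_*^2=\langle a,a\rangle$. Implicit constants may depend on $\sigma$ and $C_0$. Terms of order $d^{-1}$ or $d^{-1/2}$ may also depend on fixed degrees, time horizons and sup-norm bounds.

### C.1 Construction of a Near-Optimal Polynomial

Put $\alpha_\tau=\exp(\int_0^\tau m)\,e^{-\tau A}\lambda$. Then $\dot\alpha=-(A-m)\alpha$ and $V_\Pi=\int_0^\infty\langle\lambda,\alpha_\tau\rangle\,d\tau$.

**Lemma C.1.** *The flow (3) exists for all times and satisfies $\Pi b_\tau=b_\tau$. If $\rho\in(0,1)$ solves $1-\rho^2=2\sigma\rho$, then*
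$$|b_\tau|_*\le\rho,\qquad 0\le\alpha_{\tau,i}\le e^{-\sigma^2\tau}\lambda_i .$$
*On each fixed time interval, the entries of $b_\tau$ are bounded uniformly in $d$.*

*Proof.* The flow preserves the range of $\Pi$. Let $z=|b|_*^2$. Cauchy–Schwarz and $\sum_i\lambda_i=d$ give $\langle b,Ab\rangle\ge sz+m^2$. Hence
$$\dot z/4=m-\langle b,Ab\rangle+mz\le(m-z)(1-m)-\sigma^2z .$$
The product on the right is at most $(1-z)^2/4$. So $z$ cannot exceed $\rho^2$, and the solution is global.

The same product is also at most $(1-z)(1-m)$. This gives $m\le1-\dot z/(4(1-z))$, and therefore
$$\int_0^\tau m\le\tau+\tfrac14\log(1-z_\tau)\le\tau.$$
The bound on $\alpha$ follows from $A\succeq sI$. Finally, $m$ is bounded and $\Pi$ has norm at most $2$ on $\ell^\infty$, so Grönwall's inequality bounds the entries of $b$. ∎

For $\alpha,b\in\mathbb R^d$, define
$$\{\alpha\}=\frac1d\sum_i\alpha_iq_iv_i,\qquad [b]=\frac1d\sum_ib_iv_i^2,\qquad \gamma_k=\frac{(2k+1)!!}{(2k)!!}\in[1,2k+1].$$
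In particular, $\{\lambda\}=v\cdot\Lambda q$, $[\lambda]=v^\top\Lambda v$ and $[\mathbf 1]=|v|^2/d$.

**Lemma C.2.** *For fixed $k$ and vectors with bounded entries,*
$$\Big(\{\alpha\}\prod_{j\le k}[b_j],\ \{\alpha'\}\prod_{j\le k}[b'_j]\Big)=\frac{\langle\alpha,\alpha'\rangle}{\gamma_k\,k!}\sum_{\pi\in S_k}\prod_j\langle b_j,b'_{\pi(j)}\rangle+O(d^{-1}). \tag{15}$$
*Moreover, up to an error of norm $O(d^{-1})$,*
$$\mathcal J(\{\alpha\}[b]^k)=\{\alpha\}[\lambda][b]^k+\frac{\{A\alpha\}[b]^k+2k\{\alpha\}\big([Ab]+\langle\lambda,b\rangle\big)[b]^{k-1}}{2k+1}. \tag{16}$$
*Both statements remain true if $L$ is replaced by $L-1$ in (6) and (7) only.*

*Proof.* Expand (6) over the bijections between the $2k+1$ factors of $v$ on the two sides. Each bijection links the brackets into one path, from $\{\alpha\}$ to $\{\alpha'\}$, and some cycles. After averaging over $q$, each component contributes a sum of $d$ bounded terms. The prefactor is $\kappa_kd^{-2k-2}=O(d^{-k-1})$.

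Up to $O(d^{-1})$, only bijections with $k+1$ components matter. These match $\{\alpha\}$ with $\{\alpha'\}$ and each $[b_j]$ with one $[b'_{\pi(j)}]$, in $2^k$ ways for each $\pi$. This gives (15).

For $P=\{\alpha\}[b]^k$, differentiation gives
$$D_\Lambda P=d^{-1}\big(\{\lambda\alpha\}[b]^k+2k\{\alpha\}[\lambda b][b]^{k-1}\big),$$
$$\Delta_\Lambda P=\frac{2k\langle\lambda,b\rangle}{L}\{\alpha\}[b]^{k-1}+\frac{4k}{d^2}\Big(\{\lambda\alpha b\}[b]^{k-1}+(k-1)\{\alpha\}[\lambda b^2][b]^{k-2}\Big).$$
Every product of brackets here has bounded norm by (15). Substitution into (7) gives (16). Replacing $L$ by $L-1$ changes only the error terms. ∎

**Lemma C.3.** *For each $\varepsilon\in(0,1)$ there are $K$ and $T$, depending only on $\varepsilon,\sigma,C_0$, such that for large $d$ the polynomial*
$$P=\sum_{k=0}^K(-1)^k\gamma_k\int_0^T\{\alpha_\tau\}[b_\tau]^k\,d\tau$$
*satisfies*
$$\mathcal JP=\{\lambda\}+[\mathbf 1]Q+R,\qquad\|Q\|=O_{K,T}(1),\qquad\|R\|\le\varepsilon. \tag{17}$$
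*Here $\deg Q<2K$, and $Q=0$ if $\Pi=I$. Both $\mathbb E[\mathsf G[P]\,\beta\cdot q]$ and $\|\mathsf G[P]\|^2$ equal $V_\Pi+O(\varepsilon)$.*

*Proof.* Put $g_k=(-1)^k\gamma_k$, so that $2kg_k=-(2k+1)g_{k-1}$. Define the bounded scalar $\zeta_\tau$ by $\zeta\mathbf 1=(I-\Pi)(\lambda-Ab)$. Then $\lambda-Ab+mb=\dot b/2+\zeta\mathbf 1$.

Apply (16) and collect terms of equal degree. Up to $O(d^{-1})$,
$$\begin{aligned}\mathcal J\sum_{k\le K}g_k\{\alpha\}[b]^k={}&\sum_{k\le K}\frac{g_k}{2k+1}\Big(\{(A-m)\alpha\}[b]^k-2k\{\alpha\}[\lambda-Ab+mb][b]^{k-1}\Big)\\&+g_K\{\alpha\}(m+[\lambda])[b]^K .\end{aligned}$$
The expression in large parentheses equals
$$-\frac{d}{d\tau}\big(\{\alpha\}[b]^k\big)-2k\zeta\,[\mathbf 1]\{\alpha\}[b]^{k-1}.$$

Now integrate over $[0,T]$. The boundary term at $0$ is $\{\lambda\}$, and the terms containing $\zeta$ form $[\mathbf 1]Q$. The remainder $R$ consists of the boundary terms at $T$, the final $g_K$ term and the error. By Lemma C.1 and (15),
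$$\|R\|\le O\big(e^{-\sigma^2T}+(K+1)\rho^K\big)+O(d^{-1/2}).$$
Choosing $K$ and $T$ large proves (17).

The same bounds give $\|P\|\le O(\sum_k\gamma_k\rho^k)+O(d^{-1/2})$, where the first term is independent of $K$ and $T$. If $\Pi=\Pi_0$, then $\langle b_\tau,\mathbf 1\rangle=0$, so (15) gives $(P,[\mathbf 1]Q)=O(d^{-1})$. Lemma A.1 now yields
$$\mathbb E[\mathsf G[P]\,\beta\cdot q]=(P,\{\lambda\})=\int_0^T\langle\lambda,\alpha_\tau\rangle\,d\tau=V_\Pi+O(\varepsilon),$$
$$\|\mathsf G[P]\|^2=(P,\mathcal JP)=V_\Pi+O(\varepsilon).\qquad∎$$

### C.2 Proof of Theorem 3.2-(i): Lower Bound

By (8) and (17),
$$\mathbb E[F\beta\cdot q]=\mathbb E[F\mathsf G[P]]-\Phi_F([\mathbf 1]Q)-\Phi_F(R).$$
If biases are allowed, then $Q=0$. Otherwise, apply (10) to each homogeneous part $Q_n$. Hypercontractivity gives $\|\mathsf C[Q_n]\|_{L^4}=O_{K,T}(1)$, and $\|\chi\|_{L^4}=O(\sqrt d)$. Hence $|\Phi_F([\mathbf 1]Q)|=O(d^{-1/2})\|F\|$.

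In both cases, for large $d$ and uniformly in $F$,
$$\mathbb E[F\beta\cdot q]\le\|F\|\big(\|\mathsf G[P]\|+O(\varepsilon)\big).$$
Since $\mathcal E(F)=s-2\mathbb E[F\beta\cdot q]+\|F\|^2$, minimizing over $\|F\|$ gives $\mathcal E(F)\ge s-V_\Pi-O(\varepsilon)$. ∎

### C.3 Proof of Theorem 3.2-(ii): Attainment

By Lemma C.3, $\mathsf G[P]$ has risk $s-V_\Pi+O(\varepsilon)$. We first express it through the *polynomial heads* $p_n(Wq+c)$, where $p_n(\omega)=y\cdot|X\omega|^{n-1}X\omega$.

**Step 1: Layers with Biases.** Expanding $\exp(-\Delta/2)$ gives $y\cdot h_n(\omega)=\sum_jt_{n,j}|\omega|^{2j}p_{n-2j}(\omega)$, with $t_{n,0}=1$ and $t_{n,j}=O_n(L^j)$. Under the pairing $P(\partial)Q$, multiplication by $|v|^2$ is adjoint to $\Delta$. So each homogeneous part $P_n$ satisfies
$$\mathsf G[P_n]=\frac1{n!}\sum_jt_{n,j}\,(\Delta^jP_n)(\partial)\,p_{n-2j}. \tag{18}$$
This is a combination of terms $q_i\,\partial_{j_1}\cdots\partial_{j_r}p_r$. By polarization, each such term is a combination of $2^r$ polynomial heads with bounded $W$ and $c$.

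**Step 2: Bias-Free Layers.** Let $P_n^\circ$ be the orthogonal projection of $P_n$ onto $\ker\Delta$. Its orthogonal complement is the range of $\Delta^*=|v|^2$. The commutator identity $[\Delta,|v|^2]=2d+4\,v\cdot\nabla$ gives $\Delta\Delta^*\succeq2d$, and hence $\Delta^*\Delta\succeq2d$ on that range. By (6), for $n=2k+1\ge3$,
$$\|P_n-P_n^\circ\|^2\le\frac{\kappa_k}{2d\,\kappa_{k-1}}\|\Delta P_n\|^2 .$$
Since $\sum_ib_i=0$,
$$\Delta(\{\alpha\}[b]^k)=\frac{4k}d\Big(\{\alpha b\}[b]^{k-1}+(k-1)\{\alpha\}[b^2][b]^{k-2}\Big).$$
Thus $\|P_n-P_n^\circ\|=O(d^{-1})$.

For homogeneous $S$, only the degree-preserving part of $\mathcal J$ contributes to $(S,\mathcal JS)$. That part is diagonal on monomials, with bounded eigenvalues. Therefore $\|\mathsf G[P_n]-\mathsf G[P_n^\circ]\|=O(d^{-1})$.

By (18), $\mathsf G[P_n^\circ]=P_n^\circ(\partial)p_n/n!$. Multiplying this by $(|q|^2/d)^k$ changes it by $O(d^{-1/2})$ in $L^2$, by hypercontractivity. The product is a combination of terms
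$$q_{i_1}\cdots q_{i_n}\,\partial_{j_1}\cdots\partial_{j_n}p_n .$$
Polarization expresses each of these through polynomial heads with $c=0$ and bounded $W$.

**Step 3: Pass to Softmax.** In either case we have polynomially many heads with polynomially bounded coefficients. Apply the construction to the shorter prompt $(U^\top X,U^\top y)$ of §2. By the last sentence of Lemma C.2, the risk is still $s-V_\Pi+O(\varepsilon)$.

In terms of the original prompt, each head is now $y\cdot\phi_n(X(Wq+c))$. Replace it using Proposition 4.1, with an exponent large enough to make the total error $o(1)$. ∎

### C.4 Proof of Theorem 3.2-(iii) and (iv): Comparison with GD and Bayes

Variation of constants in (3) gives
$$m_\tau=2\int_0^\tau\big\langle\Pi\lambda,\ e^{-2(\tau-t)\Pi A\Pi}\,\Pi\lambda\big\rangle\exp\Big(2\int_t^\tau m\Big)dt. \tag{19}$$

**Step 1: Gain over GD.** By (19), $m\ge0$, and hence $m_\tau\ge2|\Pi\lambda|_*^2\int_0^\tau e^{-2t\|A\|}dt$. Using $e^x\ge1+x$ in (4), we obtain
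$$V_{\Pi_0}-\langle\lambda,A^{-1}\lambda\rangle\ge\frac{2|\lambda|_*^2\,|\Pi_0\lambda|_*^2}{3\|A\|^3}.$$
Here $|\lambda|_*^2\ge L/d$ and $|\Pi_0\lambda|_*^2=(L/d)\operatorname{Var}(\lambda)$. Also, (2) gives $\mathcal E_{\sf gd}=s-\langle\lambda,A^{-1}\lambda\rangle+O(d^{-1})$. Together with part (ii), this proves the lower bound in (iii). The upper bound is Theorem 3.1(ii).

**Step 2: Bayes Risk.** We use Theorem 2.1 of Dobriban and Wager [2018], rewritten with the Silverstein equation. If $d/L\to\xi$, $\|\Sigma\|$ is bounded and the spectral distribution converges to $\mu$, then the Bayes risk converges to the positive solution $R$ of
$$R=\sigma^2+\int\frac{tR}{R+t/\xi}\,d\mu(t).$$
By passing to subsequences, the Bayes risk is $s-V_{\sf B}+o(1)$, where $V_{\sf B}$ is the unique root in $(0,1)$ of
$$V_{\sf B}=\langle\lambda,(A-V_{\sf B})^{-1}\lambda\rangle=\int_0^\infty\langle\lambda,e^{-\tau A}\lambda\rangle e^{\tau V_{\sf B}}\,d\tau . \tag{20}$$

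Take $\Pi=I$. If $m$ reached $V_{\sf B}$ for the first time at $\tau$, then (19) and (20) would give $m_\tau<V_{\sf B}$. Thus $m<V_{\sf B}$ at all times, and (19) then gives $m_\tau\le2\tau|\lambda|_*^2$.

Since $V_{\sf B}\ge\langle\lambda,A^{-1}\lambda\rangle$ is bounded below, we have $m\le V_{\sf B}/2$ on an initial interval of fixed length. Comparing (4) with (20) shows that $V_{\sf B}-V_I$ is at least a positive constant. Part (i) completes the proof. ∎

## Appendix D. Proof of Proposition 4.1

### D.1 A Technical Lemma on Mixing Temperatures

Let $w\sim\mathcal N(0,I_L)$ and $p(r)=\mathtt{smax}(rw)$. Fix $N\ge2$. Let $\mathcal P$ be the set of partitions $\mu$ of size $|\mu|\le N$ whose parts are all at least two, including the empty partition. If $\mu$ has $l$ parts, put
$$S_\mu(p)=\sum_{\ell_1,\dots,\ell_l\text{ distinct}}\ \prod_ip_{\ell_i}^{\mu_i}.$$

**Lemma D.1.** *There is $c=c(N)$ with the following property. For each fixed $J$, all large $L$ and all $z\in[-1,1]^{\mathcal P}$, there is a signed measure $\nu$ on $(0,1]$, with $O(1)$ atoms and total variation $O(L^c)$, such that for every $\varrho\in[0,2]$,*
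$$\int\mathbb ES_\mu(p(\varrho r))\,d\nu(r)=z_\mu+O(L^c\epsilon),\qquad\int r^j\,\mathbb E\,\pi(p(\varrho r))\,d\nu(r)=O(L^c\epsilon).$$
*Here $\mu\in\mathcal P$, $1\le j\le J$, $\pi$ is any monomial of degree at most $N+J$, and $\epsilon=L^{-J/2}+|\varrho^2-1|^J$. Implicit constants depend only on $N$ and $J$.*

It is essential that $c$ does not depend on $J$.

*Proof.* We may assume that $J$ is large in terms of $N$.

**Step 1: Expand the Denominator.** For $r\in[0,2]$, put $\xi_\ell=e^{rw_\ell-r^2/2}$ and $\delta=L^{-1}\sum_\ell(\xi_\ell-1)$. Then $p_\ell=\xi_\ell/(L(1+\delta))$.

Every fixed $L^t$ norm of $\delta$ is $O(L^{-1/2})$, and the negative moments of $1+\delta$ are bounded by Jensen's inequality. Expand the denominator in $\delta$ through order $J-1$, and use $\mathbb E\xi^a=e^{\binom a2r^2}$. For $Q=S_\mu$ or $Q=\pi$, this gives
$$\mathbb EQ(p(r))=\sum_{M=0}^{M_0}t_{Q,M}\,e^{Mr^2}+O(L^{-J/2}), \tag{21}$$
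where $M_0=O(1)$, and the coefficients $t_{Q,M}=O(1)$ do not depend on $r$.

For $Q=S_\mu$, pad $\mu$ with zeros to length $L$. The sum in (21) is then
$$(L)_l\sum_{k\in\mathbb N^L,\ |k|<J}\binom{-|\mu|}{|k|}\frac{|k|!}{k!}\,L^{-|\mu|-|k|}\prod_\ell\mathbb E\big[\xi^{\mu_\ell}(\xi-1)^{k_\ell}\big], \tag{22}$$
where $|k|$ denotes the sum of the entries of a multi-index.

**Step 2: Choose Exponents That Identify Their Terms.** For a finite multiset $a$ of integers at least two, put
$$M(a)=\sum_i\binom{a_i}2,\qquad\operatorname{wt}(a)=\sum_i(a_i-1).$$
Call $a$ *rigid* if every other multiset with the same $M$ has larger weight. The empty multiset is rigid. We claim that if $a'$ is rigid, then $a=(a_1,a')$ is rigid for all large $a_1$.

Suppose that $M(\alpha)=M(a)$ and $\operatorname{wt}(\alpha)\le\operatorname{wt}(a)$, and let $\alpha_1$ be the largest part of $\alpha$. The inequality $2M(\alpha)\le\alpha_1\operatorname{wt}(\alpha)$ gives $\alpha_1\ge a_1-\operatorname{wt}(a')$. So the other parts of $\alpha$ have total weight at most $2\operatorname{wt}(a')$.

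It follows that $\binom{\alpha_1}2-\binom{a_1}2$ is bounded independently of $a_1$. For large $a_1$ this forces $\alpha_1=a_1$, and the rigidity of $a'$ gives $\alpha=a$.

By the claim and induction on the number of variables, no nonzero polynomial vanishes on all rigid tuples $a_1>\dots>a_N>N$.

**Step 3: Compute the Leading Coefficients.** Fix such a tuple $a$ and a nonempty $\mu\in\mathcal P$, and take $J>|a|=\sum_ia_i$.

A term of (22) vanishes if $k_\ell=1$ for some $\ell>l$. In every other term, the nonzero entries of $\mu+k$ form a multiset $\alpha$ of integers at least two. If $\alpha$ has $f$ parts, it arises from $O(L^{f-l})$ choices of $k$. Its total contribution to each coefficient is therefore $O(L^{-\operatorname{wt}(\alpha)})$.

Expanding the factors $(\xi-1)^{k_\ell}$ produces the exponent $M(\alpha)$, together with exponents of multisets of strictly smaller weight. By rigidity, only $\alpha=a$ contributes to the exponent $M(a)$ at order $L^{-\operatorname{wt}(a)}$, and all other contributions are smaller by a factor $O(1/L)$. Counting the placements of the distinct parts of $a$ gives
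$$t_{S_\mu,M(a)}=L^{-\operatorname{wt}(a)}\left(\frac{(-1)^{|a|}(|a|-1)!}{\prod_ia_i!}\,Y_\mu(a)+O(L^{-1})\right),$$
where
$$Y_\mu(a)=\frac{(-1)^{|\mu|}}{(|\mu|-1)!}\sum_{\iota:[l]\hookrightarrow[N]}\ \prod_{i\le l}(a_{\iota(i)})_{\mu_i}.$$

The top-degree parts of the $Y_\mu$ are nonzero multiples of distinct monomial symmetric polynomials. So the $Y_\mu$ are linearly independent. By Step 2, we can choose $|\mathcal P|-1$ rigid tuples, depending only on $N$, for which the matrix $(Y_\mu(a))$ is invertible. Let $c$ be their largest weight.

Adjoin the exponent $M=0$ and the function $S_\emptyset=1$. For large $L$, the square matrix $(t_{S_\mu,M})$ on the chosen exponents is then invertible, and its inverse is $O(L^c)$.

**Step 4: Choose the Measure.** The functions $r^je^{Mr^2}$, for $0\le j\le3J$ and $0\le M\le M_0$, are linearly independent on $(0,1]$. So there are finitely supported signed measures $\nu_M$, independent of $L$, with
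$$\int r^je^{M'r^2}\,d\nu_M=\mathbf 1\{j=0,\ M'=M\}.$$
Expand $e^{M'\varrho^2r^2}$ in $\varrho^2-1$ through order $J-1$. Then (21) gives, for $0\le j\le J$,
$$\int r^j\,\mathbb EQ(p(\varrho r))\,d\nu_M=\mathbf 1\{j=0\}\,t_{Q,M}+O(\epsilon).$$
By Step 3, a combination of the $\nu_M$ with coefficients $O(L^c)$ has the required properties. ∎

### D.2 Construction of the Heads

**Step 1: Match the Derivative Tensor.** Take $N=n+1$. The tensor $\nabla^n\mathtt{smax}$ is the $N$-th derivative of log-sum-exp. Its entries are polynomials of degree at most $N$ in $p=\mathtt{smax}(w)$. Its value on $x^{\otimes N}$ is the $N$-th cumulant of $x\in\mathbb R^L$ under the weights $p$, whose top-degree part in $p$ is $-n!\,(p\cdot x)^N$.

For a polynomial $Q$ of degree at most $N$, let $\mathcal T(Q)$ be the coefficient of $t^N$ in
$$-\frac1{n!!}\,\mathbb E\,Q(\mathbf 1/L+t\bar w).$$
Then $\mathcal T$ sends the cumulant to $n!\,|\bar x|^N$. Equivalently, it sends $\nabla^n\mathtt{smax}$ entrywise to the constant tensor $\nabla^n\phi_n$.

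Both $\mathcal T$ and $Q\mapsto\mathbb EQ(p(r))$ are invariant under permutations, and depend only on the restriction of $Q$ to the hyperplane $\sum_\ell p_\ell=1$. On this hyperplane, the symmetrization of any monomial of degree at most $N$ is a combination of the $S_\mu$, $\mu\in\mathcal P$, with bounded coefficients. To see this, eliminate parts equal to one by the identity $S_{(\mu,1)}=S_\mu-\sum_iS_{\mu^{+i}}$, where $\mu^{+i}$ has its $i$-th part increased by one.

Since $\mathcal T(S_\mu)=O(L^N)$, we can apply Lemma D.1, after rescaling, with $z_\mu=\mathcal T(S_\mu)$. Put $c'=c+N$, and let $\psi$ be any entry of
$$\int(\nabla^n\mathtt{smax})(\varrho rw)\,d\nu(r)-\nabla^n\phi_n .$$
Then $\sup|\psi|=O(L^{c'})$ for every $\varrho$. For $\varrho\le2$, each partial derivative of $\psi$ of order $0\le j\le J$ has Gaussian mean $O(L^{c'}\epsilon)$.

**Step 2: Average over Directions.** Let $\omega,\omega'$ be independent uniform unit vectors in $\mathbb R^d$. For $\varrho\le2$ and any $j_0\le J$, the Hermite expansion gives
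$$\mathbb E_X\big(\mathbb E_\omega\psi(X\omega)\big)^2=\sum_{j\ge0}\frac{|\mathbb E\nabla^j\psi|^2}{j!}\,\mathbb E(\omega\cdot\omega')^j=O\Big(L^{2c'}\big(L^{j_0}\epsilon^2+d^{-j_0/2}\big)\Big).$$
For $j<j_0$ we used Step 1. For $j\ge j_0$ we used Parseval's identity and $\mathbb E|\omega\cdot\omega'|^{j_0}=O(d^{-j_0/2})$.

Now set $\varrho=|q|/\sqrt d$. Then $\mathbb E_q\epsilon^2=O(L^{-J})$, and $\mathbb P(\varrho>2)$ is exponentially small. Because $c'$ depends only on $n$, choosing first $j_0$ and then $J$ makes $\|\mathbb E_\omega\psi(X\omega)\|$ smaller than any prescribed power of $1/L$. By the sup bound, the same holds in $L^4$.

**Step 3: Form a Finite Layer.** For $O\in O(d)$, consider the softmax head
$$F_{O,r,\eta}=y\cdot\mathtt{smax}\Big(X\big(rOq/\sqrt d+\eta\theta\big)\Big).$$
It is bias-free when $\theta$ is linear in $q$. For Haar-distributed $O$, the vector $Oq/\sqrt d$ has the law of $\varrho\omega$. Therefore
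$$\mathbb E_O\int\partial_\eta^nF_{O,r,\eta}\big|_{\eta=0}\,d\nu(r)-n!\;y\cdot\phi_n(X\theta)$$
is a sum of $L^{n+1}$ terms of the form $\mathbb E_\omega\psi(X\omega)\,y_{\ell_0}\prod_{i=1}^n(X\theta)_{\ell_i}$. The factor after $\mathbb E_\omega\psi(X\omega)$ has $L^4$ norm $O(d^{n/2})$. By Step 2 and Hölder's inequality, the sum can be made $O(L^{-B})$ in $L^2$.

The quantity averaged over $O$ has polynomially bounded $L^2$ norm. An average over polynomially many independent samples of $O$ thus has mean-square error $O(L^{-2B})$, and we fix one sample attaining this bound.

Finally, replace each $\partial_\eta^n$ by an $n$-th finite difference, which uses $n+1$ heads. The derivatives of softmax are bounded, so these differences converge in $L^2$ as the step tends to zero. Since $\nu$ has $O(1)$ atoms, the resulting layer has $L^{O_{n,B}(1)}$ heads. ∎
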